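# Minimal Hankel Bases for Spectral Learning in Width-Sensitive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Basis selection asks for prefixes and suffixes that index a largest nonsingular block of an empirical Hankel matrix. For a matrix with $N$ nonzero entries and rank $r$, the best published bound is $\tilde O(N+r^\omega)$, and it makes no use of the Hankel structure. We lower it to $\tilde O(N+r\kappa^{\omega-1})$, where the *width* $\kappa$ is at most both the rank and the number of distinct words. We also improve the best deterministic bound. For $V$ distinct words of length at most $T$, the worst-case bound falls from $\tilde O((TV)^\omega)$ to $\tilde O(TV^\omega)$, and to $\tilde O(TV+V^\omega)$ when all words have the same length. The algorithms have no tuning parameters, and their cost does not depend on the size of the alphabet.

## 1 Introduction

Spectral methods learn a weighted automaton by factorizing a Hankel matrix of string statistics (Bailly et al., 2009; Hsu et al., 2012). Long strings make this matrix very large, so one first selects a block of it. Ideally the block keeps the rank $r$ of the whole matrix and has only $r$ rows and $r$ columns. We call such a block a *minimal basis*.

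Random cuts (Balle et al., 2012) need not give a minimal block, and maximum matching (Quattoni et al., 2017) preserves only the structural rank. Zhao and Penn (2025) gave a divide-and-conquer algorithm that preserves the rank itself. Suppose the sample has $V$ distinct words of length at most $T$ over an alphabet $\Sigma$, and its Hankel matrix is $n\times m$. Their Theorem 1 bounds the cost by $\tilde O(TV+n\gamma^{\omega-1})$ with a randomized subroutine, and by $O(nm\gamma\log\gamma)$ without one. Here $\omega$ is the matrix multiplication exponent and $\gamma$ is a threshold, which they take above $|\Sigma|r$ to obtain a minimal basis.

General matrix algorithms do better for minimal bases. Let $N\le(T+1)V$ be the number of nonzero entries. The randomized algorithm of Cheung et al. (2013) takes $\tilde O(N+r^\omega)$ operations, and later work reduces its logarithmic factors (Chepurko et al., 2022; Cherapanamjeri et al., 2023). Deterministic elimination takes $O(nmr^{\omega-2})$ (see Dumas et al., 2017), while classical minimization of the prefix-tree automaton takes $O(|\Sigma|n^3)$ (see Kiefer, 2020). Since $r$ can be of order $TV$, all these bounds grow at least like $(TV)^\omega$ in the worst case. Solvers for matrices of small displacement rank (Bostan et al., 2008; Khichane and Neiger, 2026) do exploit shift structure. However, they pay for the dimension and displacement rank of the whole matrix, and they return ranks, solutions or kernels rather than a block.

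We show that the cost is governed by a smaller quantity, the width $\kappa\le\min(r,V)$. It is the nullity of the sum of the transition matrices of the minimal automaton of the sample. The table lists the bounds for a minimal basis, without logarithmic factors.

| | Zhao and Penn | Best earlier bound | Theorem 1 below |
|---|---|---|---|
| Randomized | $TV+n(\lvert\Sigma\rvert r)^{\omega-1}$ | $N+r^\omega$ | $N+r\kappa^{\omega-1}$ |
| Deterministic | $nm\lvert\Sigma\rvert r$ | $nmr^{\omega-2}$ | $\min(N\kappa,nm)\,\kappa^{\omega-2}$ |
| Deterministic, one word length | $nm\lvert\Sigma\rvert r$ | $nmr^{\omega-2}$ | $N+V\kappa^{\omega-1}$ |

Two facts about Hankel matrices drive the improvement. First, some row basis consists of only $O(\kappa\log(2V))$ paths in the prefix trie. Second, all linear dependencies among such paths are recorded in a polynomial matrix with $\tilde O(V)$ terms.

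Our tools have older sources. Viewing a state space as a module over a polynomial ring comes from realization theory (Kailath, 1980), and our paths are a variant of heavy paths (Sleator and Tarjan, 1983). The sparse sketches, and their use for discarding candidates, adapt Cheung et al. (2013). Other techniques are credited where they appear.

## 2 Preliminaries

### 2.1 Notation

Let $K$ be a field and let $f:\Sigma^*\to K$ have finite, nonempty support $W$. In learning, $f(w)$ is the number of occurrences of $w$ as a word, a prefix or a short substring of the sample. Dividing by the sample size changes no basis. Put
$$V=|W|,\qquad T=\max_{w\in W}|w|,\qquad N=\sum_{w\in W}(|w|+1).$$

Let $\mathcal P$ and $\mathcal S$ be the sets of prefixes and suffixes of words of $W$, including the empty word $\epsilon$, and let $n=|\mathcal P|$ and $m=|\mathcal S|$. In the *prefix trie* the parent of $p\sigma$ is $p$. In the *suffix trie* the parent of $\sigma s$ is $s$. Prefixes and suffixes are output as trie nodes.

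We count operations in $K$ and on machine words, and $\tilde O$ hides powers of $\log N$. The constant $\omega\in(2,3]$ is any exponent achieved by a bilinear matrix multiplication algorithm over $K$.

### 2.2 Hankel Matrices and Their Width

Define $H,H_\sigma\in K^{\mathcal P\times\mathcal S}$ by $H(p,s)=f(ps)$ and $H_\sigma(p,s)=f(p\sigma s)$. The matrix $H$ has exactly $N$ nonzero entries, so $n,m\le N\le nm$. Let $h_p$ be its row indexed by $p$, with $h_p=0$ for $p\notin\mathcal P$, and let $R$ be its row space. The rank and the *width* are
$$r=\operatorname{rank}H,\qquad \kappa=r-\operatorname{rank}\sum_{\sigma\in\Sigma}H_\sigma .$$
A minimal weighted automaton for $f$, with transition matrices $A_\sigma$, gives a rank factorization $H=F_1F_2$ with $H_\sigma=F_1A_\sigma F_2$. Thus $\kappa$ is the nullity of $\sum_\sigma A_\sigma$.

A *minimal basis* is a pair $(P,S)$ with $|P|=|S|=r$ that indexes a nonsingular block of $H$. Any row basis and any column basis form such a pair (Zhao and Penn, 2025, Proposition 1). Reversing all words transposes $H$ and each $H_\sigma$, so it preserves $N$, $r$ and $\kappa$. It therefore suffices to compute a row basis.

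### 2.3 Polynomial Matrices

The *leading vector* of a nonzero polynomial row of degree $e$ is its coefficient of $x^e$. A polynomial matrix is *reduced* if its rows are nonzero and their leading vectors are independent. In that case, every element of degree at most $\delta$ in its row module is a $K[x]$-combination of its rows of degree at most $\delta$. This is the predictable degree property (Kailath, 1980).

We use three deterministic algorithms.

**Fact 1** (Jeannerod et al., 2020, Theorem 1.1). *Let $G\in K[x]^{a\times b}$, let $\tau_1,\dots,\tau_b\ge1$ have sum $\tau$, and suppose column $j$ of $G$ has degree below $\tau_j$. A reduced basis, or a lower triangular basis, of*
$$\{q\in K[x]^{1\times a}:(qG)_j\equiv0 \bmod x^{\tau_j}\text{ for all }j\}$$
*can be computed in $\tilde O(a^{\omega-1}(\tau+a))$ operations.*

These are the shifted Popov bases for the shifts $0$ and $(\tau,2\tau,\dots,a\tau)$. The hypothesis $a=O(\tau)$ of the cited theorem is met by appending zero columns.

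**Fact 2** (Labahn et al., 2017, Theorem 1.2). *The Hermite form of a nonsingular $a\times a$ polynomial matrix of degree at most $\delta$, with $\delta\ge1$, can be computed in $\tilde O(a^\omega\delta)$ operations.*

We use the convention in which the Hermite form is a lower triangular basis of the row module.

**Fact 3** (Dumas et al., 2017). *Given $C\in K^{a\times b}$, one can compute in $O(a^{\omega-1}(a+b))$ operations an invertible lower triangular $L$ such that the nonzero rows of $LC$ have their leftmost nonzero entries in distinct columns.*

Here $L$ is the inverse of the first factor of an LEU decomposition of $C$.

## 3 Module Properties of Hankel Matrices

Extend each $v\in K^{\mathcal S}$ by zero outside $\mathcal S$, and define a linear operator $z$ by
$$(zv)(s)=\sum_{\sigma\in\Sigma}v(\sigma s).$$
Then $z^{T+1}=0$ and
$$zh_p=\sum_{\sigma\in\Sigma}h_{p\sigma}.\tag{1}$$
A *module* is a subspace closed under $z$, and $\langle X\rangle$ is the smallest module containing $X$. For a module $M$, rank–nullity lets us define
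$$\mu(M)=\dim(M/zM)=\dim(M\cap\ker z).$$
By (1), $R$ is a module and $zR$ is the row space of $\sum_\sigma H_\sigma$. Hence $\mu(R)=\kappa$.

**Proposition 1.** *Let $M\subseteq R$ be a module.*

1. *A set $X\subseteq M$ generates $M$ if and only if it spans $M/zM$.*
2. *$\mu(M)\le\kappa$, and $\mu(z^tR)\le r/(t+1)$ for all $t\ge0$.*
3. *$r/(T+1)\le\kappa\le\min(r,V)$.*

*Proof.* Part 1 is Nakayama's lemma. If $X$ spans $M/zM$, then $M=\langle X\rangle+zM$, and iterating gives $M=\langle X\rangle+z^{T+1}M=\langle X\rangle$. The converse is immediate.

The kernel formula shows that $\mu$ is monotone under inclusion. So $\mu(M)\le\kappa$, and the numbers $\mu(z^tR)$ are nonincreasing in $t$. They vanish for $t>T$, and their sum telescopes to $r$. This gives part 2 and $r/(T+1)\le\kappa\le r$.

Finally, $z$ sends the unit vector at a nonempty suffix to the unit vector at its parent, and it kills the unit vector at $\epsilon$. Its nullity is therefore the number of leaves of the suffix trie, which is at most $V$. □

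Thus every module inside $R$ has a small generating set. The vectors $z^uh_p$ are usually not rows of $H$, however, so we need a way to return to actual prefixes.

The *level* of a prefix is $\lfloor\log_2 k\rfloor$, where $k$ is the number of words of $W$ that begin with it. There are $\lambda=\lfloor\log_2V\rfloor+1$ possible levels. Levels do not increase from parent to child, and at most one child has the level of its parent.

A *prefix head* is $\epsilon$ or a prefix whose level is below that of its parent. The *chain* of a head $p$ is the maximal downward path $p=p^{(0)},p^{(1)},\dots$ of constant level. The chains partition $\mathcal P$. *Suffix heads* are defined in the same way in the suffix trie. A word has at most $\lambda$ heads among its prefixes and at most $\lambda$ among its suffixes. We identify a prefix head with its row.

**Proposition 2.** *Let $p_1,\dots,p_a$ be prefix heads in order of nondecreasing level. Suppose that, for each $j$, those of level $j$ generate the same module as all prefix heads of level $j$. Put*
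$$M_i=\langle h_{p_1},\dots,h_{p_i}\rangle,\qquad M_0=0,\qquad d_i=\dim(M_i/M_{i-1}).$$
*Then $M_a=R$, the chain of $p_i$ has at least $d_i$ nodes, and*
$$\{p_i^{(u)}:1\le i\le a,\ 0\le u<d_i\}$$
*indexes a row basis of $H$.*

*Proof.* Let $R_j$ be the span of the rows of level at most $j$, with $R_{-1}=0$. It is a module by (1). For a head $p$ of level $j$, repeated use of (1) gives
$$z^uh_p\equiv h_{p^{(u)}}\pmod{R_{j-1}},\tag{2}$$
where the right side is read as zero beyond the end of the chain. So $R_j$ is generated by $R_{j-1}$ and the heads of level $j$. By induction, the listed heads of level at most $j$ generate $R_j$. In particular $M_a=R$.

Let $p_i$ have level $j$, so that $R_{j-1}\subseteq M_{i-1}$. The quotient $M_i/M_{i-1}$ is generated by $h_{p_i}$, so the vectors $z^uh_{p_i}$ with $u<d_i$ form a basis of it. They are nonzero in the quotient, so (2) shows that the nodes $p_i^{(u)}$ exist. By (2) again, the rows of these nodes form a basis of the same quotient. Taking the union over $i$ gives a basis of $R$. □

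Next we give a compact encoding of the rows. Let $\pi(v)$ be the restriction of $v$ to the suffix heads, and put
$$\Phi(v)=\sum_{u\ge0}\pi(z^uv)\,x^{-u-1}.$$
This is a vector of polynomials in $x^{-1}$, which we store as a list of nonzero terms. A term $\theta x^{-e}$ has *size* $e$. For a list $X$ of vectors, $\|X\|$ is the total size of the terms in their encodings.

**Proposition 3.**

1. *The map $\pi$ is injective on $\ker z$, and $\Phi$ is injective. For $q\in K[x]$, the vector $\Phi(q(z)v)$ consists of the terms of $q(x)\Phi(v)$ with negative exponent.*
2. *The encodings of all prefix heads have at most $\lambda^2V$ terms, of total size at most $\lambda^2N$. They can be computed in $\tilde O(N)$ operations.*
3. *There are integers $\ell_s$, indexed by the suffix heads, such that $\sum_s\ell_s\le\lambda m$ and every term of every $\Phi(v)_s$ has size at most $\ell_s$.*

*Proof.* Suppose $zv=0$ and $\pi(v)=0$. If a suffix $s$ is not a head, then all its siblings are heads. Evaluating $zv$ at its parent gives $v(s)=0$. So $\pi$ is injective on $\ker z$. For $v\ne0$, the last nonzero vector of the form $z^ev$ lies in $\ker z$, so $\Phi(v)\neq0$. The multiplication rule holds for $q=x^j$ by definition, and it extends linearly.

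For part 2, observe that
$$\Phi(h_p)_s=\sum_{y\in\Sigma^*}f(pys)\,x^{-|y|-1}.\tag{3}$$
A word $w$ contributes to at most $\lambda^2$ pairs of heads $(p,s)$, each time with one term of size at most $|w|+1$. We build both tries, list these contributions, and add like terms.

For part 3, take $\ell_s=1+\max\{|y|:ys\in\mathcal S\}$. This is at most the number of nodes in the subtree of $s$, and each node lies in the subtrees of at most $\lambda$ heads. □

A *relation* of a list $X=(g_1,\dots,g_a)$ is a row $q\in K[x]^{1\times a}$ with $\sum_iq_i(z)g_i=0$. The relations form a $K[x]$-module $\operatorname{Rel}(X)$. It has rank $a$, since it contains every multiple of $x^{T+1}$.

**Proposition 4.** *Let $B$ be a lower triangular basis of $\operatorname{Rel}(X)$, and let $M_i=\langle g_1,\dots,g_i\rangle$.*

1. *The leading $i\times i$ block of $B$ is a basis of $\operatorname{Rel}(g_1,\dots,g_i)$.*
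2. *$\dim(M_i/M_{i-1})=\deg B(i,i)$.*
3. *If $J$ indexes a column basis of the constant matrix $B|_{x=0}$, then the $g_i$ with $i\notin J$ generate $\langle X\rangle$, and there are $\mu(\langle X\rangle)$ of them.*

*Proof.* The diagonal entries of $B$ are nonzero. So a relation that vanishes after position $i$ is a combination of the first $i$ rows, which proves part 1. It follows that $B(i,i)$ generates the ideal of polynomials $q$ with $q(z)g_i\in M_{i-1}$. Hence $M_i/M_{i-1}\cong K[x]/(B(i,i))$, which proves part 2.

The isomorphism $\langle X\rangle\cong K[x]^{1\times a}/\operatorname{Rel}(X)$ identifies $\langle X\rangle/z\langle X\rangle$ with $K^a$ modulo the row space of $B|_{x=0}$. The unit vectors outside $J$ form a basis of this quotient. Now apply Proposition 1(1). □

## 4 A Chain Algorithm for Basis Selection

### 4.1 Outline of the Algorithm

We use three subroutines on lists of vectors in $R$.

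- RELATIONS$(X)$ returns a lower triangular basis of $\operatorname{Rel}(X)$.
- MIN-GEN$(X)$ calls RELATIONS and returns the generating sublist of Proposition 4(3), at an extra cost of $O(|X|^\omega)$. By Proposition 1(2), this sublist has at most $\kappa$ members.
- PRUNE$(X)$ returns at most $\kappa$ members of a possibly long list of heads, generating the same module. It calls MIN-GEN only on lists of length $\tilde O(\kappa)$.

**Algorithm 1** CHAIN-BASIS$(f)$

1. Build both tries and encode the prefix heads.
2. For $j=0,\dots,\lambda-1$, let $X_j$ be the result of PRUNE on the prefix heads of level $j$.
3. Concatenate $X_0,\dots,X_{\lambda-1}$ into a list $(p_1,\dots,p_a)$.
4. Let $B$ be the result of RELATIONS on this list.
5. Return $\{p_i^{(u)}:1\le i\le a,\ 0\le u<\deg B(i,i)\}$.

By Propositions 2 and 4, the output is a row basis. It consists of at most $\lambda\kappa$ paths. Sections 4.2 and 4.3 implement RELATIONS, and Section 4.4 implements PRUNE and adds up the costs.

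### 4.2 Simple Case with Words of One Length

When all words have the same length, each entry in (3) is a monomial and scalar elimination suffices. The reduction is of the kind used for graded modules in persistent homology (Zomorodian and Carlsson, 2005).

**Lemma 1.** *Suppose all words have length $T$. Let $X$ be a list of $a$ prefix heads whose encodings have $b$ terms in total. Then RELATIONS$(X)$ can be computed deterministically in $\tilde O(a^{\omega-1}b)$ operations. Each entry of the result is a monomial, stored as a coefficient and an exponent.*

*Proof.* Each head has a nonzero encoding, so $a\le b$. Temporarily sort the heads so that their lengths $\nu_i=|p_i|$ are nondecreasing. Sort the suffix heads that occur in the encodings by nondecreasing length too. There are at most $b$ of them. By (3),
$$\Phi(h_{p_i})_s=C(i,s)\,x^{\nu_i+|s|-T-1},\qquad C(i,s)=\sum_y f(p_iys).$$

Apply Fact 3 to $C$ to obtain $L$, and put $\Delta=\operatorname{diag}(x^{\nu_i})$. The matrix $\Delta L\Delta^{-1}$ is polynomial and triangular with a nonzero constant diagonal, so it is unimodular. It transforms the sorted list into a list $(g'_i)$. The entry $\Phi(g_i')_s$ equals $(LC)(i,s)\,x^{\nu_i+|s|-T-1}$ if the exponent is negative, and it is zero otherwise.

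If row $i$ of $LC$ is zero, put $e_i=0$. Otherwise let $s_i$ index its leftmost nonzero entry, and put $e_i=\max(0,T+1-\nu_i-|s_i|)$. Then $z^{e_i}g_i'=0$. When $e_i>0$, the leftmost nonzero entry of $\pi(z^{e_i-1}g'_i)$ is at $s_i$. The $s_i$ are distinct, so the vectors $z^{e_i-1}g_i'$ are independent.

It follows that all the vectors $z^ug'_i$ with $u<e_i$ are independent. Indeed, given a dependency among them, apply the highest power of $z$ that does not kill all its terms. The result is a dependency among the $z^{e_i-1}g_i'$, which is impossible. Hence $\operatorname{diag}(x^{e_i})$ is a relation basis for $(g'_i)$, and
$$\operatorname{diag}(x^{e_i+\nu_i})\,L\,\Delta^{-1}$$
is one for the sorted list of heads.

It remains to triangularize this basis for the original order. Sort its rows by nondecreasing $e_i+\nu_i$, and put its columns in the reverse of the original order. It now has the form $\Gamma L_1\Delta_1^{-1}$, where $L_1$ is constant and $\Gamma,\Delta_1$ are diagonal. Apply Fact 3 to $L_1$ to obtain $L_2$. As before, $\Gamma L_2\Gamma^{-1}$ is unimodular, so $\Gamma L_2L_1\Delta_1^{-1}$ is also a relation basis. In the original column order, its rows end in distinct columns. A row permutation therefore makes it lower triangular. □

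### 4.3 General Case

#### 4.3.1 Computing Relations Deterministically

**Lemma 2.** *For a list $X$ of $a$ prefix heads, RELATIONS$(X)$ can be computed deterministically in*
$$\tilde O\big(\|X\|+a^{\omega-1}(a+\min(\|X\|,m))\big)$$
*operations.*

*Proof.* Write $X=(g_1,\dots,g_a)$. For each suffix head $s$ that occurs in the encodings, let $\tau_s$ be the largest size of a term in coordinate $s$. By Proposition 3(1), $q$ is a relation exactly when
$$\sum_iq_i(x)\,x^{\tau_s}\Phi(g_i)_s\equiv0\pmod{x^{\tau_s}}\quad\text{for all such }s.$$
By Proposition 3(3), $\sum_s\tau_s\le\min(\|X\|,\lambda m)$. Apply Fact 1. □

#### 4.3.2 Computing Relations with Sketches

We now replace the dimension $m$ in Lemma 2 by $r$. Compressing to $\tilde O(\kappa)$ coordinates is not enough. The degrees could still reach $T$, and $T\kappa$ can be much larger than $r$. We therefore also reduce the degrees to about $r/\kappa$.

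Fix a constant $c\ge1$, and put $\eta=N^{-c-1}$ and $\beta=\lceil\log_2(N/\eta)\rceil$. Random coefficients come from a finite set $\Omega\subseteq K$ with $|\Omega|\ge N/\eta$. If $K$ is too small, we pass to an extension of degree $O(\log N)$, which changes no rank.

A *$k$-sketch* on $\ell$ items is a random $2k\beta\times\ell$ matrix, built in $\beta$ independent rounds. Each round splits the items uniformly at random into $2k$ groups, possibly empty, whose sizes differ by at most one. Each group gives one row, with independent uniform entries from $\Omega$ on the group and zeros elsewhere. Every column has at most $\beta$ nonzero entries. So sketching a list $X$ multiplies $\|X\|$ by at most $\beta$.

The next lemma is a variant of Lemma 2.3 of Cheung et al. (2013).

**Lemma 3.** *Let $C$ be a $k$-sketch on $\ell$ items. Each of the following holds with probability at least $1-2\eta$.*

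1. *If $\ell$ fixed vectors span a space of dimension $d\le N$, then their combinations under $C$ span a space of dimension at least $\min(k,d)$.*
2. *$C$ is injective on a fixed subspace of $K^\ell$ of dimension at most $\min(k,N)$.*

*Proof.* Choose a set $J$ of $\min(k,d)$ independent vectors among the given ones. In one round, two given items share a group with probability at most
$$\frac{\lceil\ell/2k\rceil-1}{\ell-1}\le\frac1{2k}.$$
So a member of $J$ is separated from the rest of $J$ with probability at least $1/2$. Except with probability $N2^{-\beta}\le\eta$, this happens to every member in some round.

In that case, assign to each member of $J$ a group in which it is separated. These groups are distinct. Setting the member's coefficient in its group to $1$, and all other coefficients to $0$, yields $|J|$ independent combinations. Hence some minor of order $|J|$ is a nonzero polynomial of degree $|J|$ in the coefficients. By the Schwartz–Zippel lemma, it vanishes with probability at most $\eta$.

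For part 2, apply part 1 to the rows of a matrix whose columns form a basis of the subspace. □

Given powers of two $k$ and $\delta$, we construct an auxiliary list $Y\subseteq R$ and a linear map $\psi$. For each $i=0,\dots,\log_2(2k)$, put $k_i=2k/2^i$. Draw a $k_i$-sketch $C_i$ on all prefix heads and a $k_i$-sketch $D_i$ on all suffix heads. Let $Y_i$ be the list of combinations of the prefix heads under $C_i$. Then, for each $i$ and each $j$ with $2^i-1\le j<2^{i+1}-1$:

- put the vectors $z^{j\delta}y$, for $y\in Y_i$, into $Y$;
- include $D_i\pi(z^{j\delta}v)$ among the coordinates of $\psi(v)$.

Each $i$ contributes $4k\beta$ vectors and $4k\beta$ coordinates, so both totals are $\tilde O(k)$. Cutting long sequences into pieces of equal length in this way is a form of partial linearization (Storjohann, 2006).

**Lemma 4.** *Suppose $\kappa\le k=\tilde O(N)$ and $k\delta\ge r$. With probability $1-\tilde O(\eta)$, both of the following hold.*

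*(A) The vectors $z^uy$ with $y\in Y$ and $0\le u<\delta$ span $R$.*

*(B) If $v\in R$ and $\psi(z^uv)=0$ for $0\le u<\delta$, then $v=0$.*

*Proof.* Put $t_i=(2^i-1)\delta$ and $Q_i=z^{t_i}R$. We have $\mu(Q_0)\le k$. For $i\ge1$, Proposition 1(2) gives
$$\mu(Q_i)\le\frac{k}{2^i-1}\le\frac{2k}{2^i}.$$
Thus $\mu(Q_i)\le k_i$ for every $i$ used in the construction, and $Q_i=0$ for $i=\log_2(4k)$.

The prefix heads generate $R$ by Proposition 2, so their images under $z^{t_i}$ span $Q_i/zQ_i$. By Lemma 3(1) and Proposition 1(1), $z^{t_i}Y_i$ generates $Q_i$ except with probability $2\eta$. In that case the vectors $z^ey$, with $y\in Y_i$ and $t_i\le e<t_{i+1}$, span $Q_i$ modulo $Q_{i+1}$. These exponents are exactly the numbers $j\delta+u$ with $2^i-1\le j<2^{i+1}-1$ and $0\le u<\delta$. Combining all $i$ proves (A).

By Proposition 3(1) and Lemma 3(2), $D_i\pi$ is injective on $Q_i\cap\ker z$ except with probability $2\eta$. Suppose this holds for all $i$. For nonzero $v\in R$, take the largest $e$ with $z^ev\neq0$, and take $i$ with $t_i\le e<t_{i+1}$. Then $z^ev\in Q_i\cap\ker z$, so $D_i\pi(z^ev)\ne0$. Writing $e=j\delta+u$ with $0\le u<\delta$ gives $\psi(z^uv)\ne0$, which proves (B). □

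The next procedure recovers relations from projected sequences, as in the block Wiedemann method (Coppersmith, 1994; Giorgi et al., 2003). It checks its answer by the test of Freivalds (1977), so we need not know $r$ or $\kappa$.

**Algorithm 2** TRIAL$(X,k,\delta)$

1. Draw $Y$ and $\psi$. Let $X'=(g_1,\dots,g_{a'})$ be $X$ followed by $Y$.
2. Let $A_u$ be the matrix with rows $\psi(z^ug_i)$, and put $G=\sum_{u=0}^{2\delta}A_ux^{2\delta-u}$.
3. Compute a reduced basis of $\{(q,\rho):qG\equiv\rho\bmod x^{2\delta+1}\}$. Let $B$ consist of the $q$-parts of its rows of degree at most $\delta$.
4. Reject unless $B$ is square and reduced.
5. Draw $\xi\in\Omega^{1\times a'}$ uniformly. Reject unless $\xi B\in\operatorname{Rel}(X')$.
6. Return the leading $|X|\times|X|$ block of the Hermite form of $B$.

**Lemma 5.** *Let $X$ be a list of $\tilde O(\kappa)$ vectors of $R$, given by their encodings, with $\|X\|=\tilde O(N)$. With probability $1-\tilde O(\eta)$, RELATIONS$(X)$ can be computed in $\tilde O(N+r\kappa^{\omega-1})$ operations, without knowledge of $r$ or $\kappa$.*

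*Proof.* Let $q=\sum_jq^{[j]}x^j$ be a row of degree $e\le\delta$, and put $v=\sum_iq_i(z)g_i\in R$. For $0\le u\le2\delta-e$, the coefficient of $x^{2\delta-u}$ in $qG$ is
$$\sum_jq^{[j]}A_{u+j}=\psi(z^uv).\tag{4}$$
If $q$ is a relation, then (4) shows that $qG\bmod x^{2\delta+1}$ has degree below $e$. By the predictable degree property, we obtain the following for every choice of $Y$ and $\psi$:

(∗) Every relation of $X'$ of degree at most $\delta$ lies in the row module of $B$.

*A trial rarely returns a wrong answer.* If some row of $B$ is not a relation, step 5 passes with probability at most $1/|\Omega|$. Suppose instead that all rows are relations and step 4 passes. The leading vectors of $B$ then span $K^{a'}$. By cancelling leading vectors, any relation can be reduced modulo the rows of $B$ to a relation of degree at most $\delta$. By (∗), $B$ is therefore a basis of $\operatorname{Rel}(X')$. The output is correct by Proposition 4(1).

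*A trial accepts if (A) and (B) hold.* Let $(q,\rho)$ be a row selected in step 3. Then $q\ne0$, since otherwise $\rho=0$ too. The coefficients of $x^{\delta+1},\dots,x^{2\delta}$ in $qG$ vanish, so (4) and (B) show that $q$ is a relation. Hence $\deg\rho<\deg q$, and the leading vector of $(q,\rho)$ is that of $q$ followed by zeros. So $B$ is reduced and has at most $a'$ rows.

By (A), each $z^\delta g_i$ is a linear combination of vectors $z^ug_j$ with $u<\delta$. This gives $a'$ relations of degree $\delta$ whose leading vectors are the unit vectors. By (∗), $B$ has rank $a'$. Thus steps 4 and 5 both pass.

*A trial with $k\ge|X|$ costs $\tilde O(N+k^\omega\delta)$.* We encode the lists $Y_i$ and keep their shifts by $z^{j\delta}$ implicit. We then compute $D_i\Phi(g)$ for every $i$ and every $g$ in $X$ or in some $Y_{i'}$. The sketches are sparse, so this takes $\tilde O(N+k)$ operations. Every entry of every $A_u$ is one coefficient of these vectors, and so $G$ is built with $\tilde O(k^2\delta)$ lookups.

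Step 3 applies Fact 1 to $G$ stacked on $-I$, with $\tilde O(k)$ rows and total order $\tilde O(k\delta)$. With Fact 2, steps 3, 4 and 6 therefore cost $\tilde O(k^\omega\delta)$.

In step 5, we first form $\xi B$ in $\tilde O(k^2\delta)$ operations. We merge the multipliers of the shifts $z^{j\delta}y$ of each $y\in Y_i$ into one polynomial multiplier of $y$. We then test the relation using Proposition 3(1). The negative part of a polynomial times a term $\theta x^{-e}$ takes $O(e)$ operations. The encodings of $X$ and the $Y_i$ have total size $\tilde O(N)$, so the test costs $\tilde O(N)$.

*Choosing $k$ and $\delta$.* Run trials on the pairs of powers of two with $k\ge|X|$, in nondecreasing order of $k^\omega\delta$, until one accepts. Consider the least powers of two with $k\ge\max(|X|,\kappa)$ and $\delta\ge r/\kappa$. This pair satisfies the hypotheses of Lemma 4, and it has $k^\omega\delta=\tilde O(r\kappa^{\omega-1})$. Only $O(\log^2N)$ pairs precede it. A union bound finishes the proof. □

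### 4.4 Run-time Complexity

**Theorem 1.** *Let $f$ have finite, nonempty support over any alphabet and take values in any field. Without knowledge of $r$ or $\kappa$, a minimal basis of its Hankel matrix can be computed*

1. *in $\tilde O(N+r\kappa^{\omega-1})$ operations, with probability at least $1-N^{-c}$ for any fixed $c$;*
2. *deterministically in $\tilde O(\min(N\kappa,nm)\,\kappa^{\omega-2})$ operations;*
3. *deterministically in $\tilde O(N+V\kappa^{\omega-1})$ operations, if all words have the same length.*

The remaining ingredient is PRUNE.

**Lemma 6.** *In each of the three settings of Theorem 1, step 2 of Algorithm 1 can be carried out within the stated bound. In the first setting, the failure probability is $\tilde O(\eta)$.*

*Proof.* *Deterministic settings.* Return a list with at most one member unchanged. Split a longer list $Z$ into halves, prune each half recursively, and apply MIN-GEN to the concatenation $X$ of the results. This preserves the generated module, and $|X|\le\min(|Z|,2\kappa)$.

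We also have $|X|\le\|X\|\le\|Z\|$ and $\kappa\le m$. By Lemma 2, this call to MIN-GEN is bounded both by
$$\tilde O(\kappa^{\omega-1}\|Z\|)\qquad\text{and by}\qquad\tilde O(\|Z\|+|Z|\,\kappa^{\omega-2}m).$$
At a fixed depth of the recursion, over all levels, the lists $Z$ are disjoint. Their lengths sum to at most $n$, and their sizes sum to at most $\lambda^2N$. There are $O(\log N)$ depths, which gives bound 2. For words of one length, use Lemma 1 instead. The encodings at each depth have at most $\lambda^2V$ terms, which gives bound 3.

*Randomized setting.* We first estimate the width. For $k=1,2,4,\dots$, apply MIN-GEN to the combinations of all prefix heads under a $k$-sketch. Stop when it returns fewer than $k$ vectors.

MIN-GEN returns at most $\kappa$ vectors, and their span in $R/zR$ is that of all the combinations. By Lemma 3(1), this span has dimension at least $\min(k,\kappa)$, except with probability $2\eta$. So we stop at the first $k>\kappa$, and this $k$ is at most $2\kappa$.

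To prune a list $X$, repeat the following while $|X|>4k$:

1. Draw a $k$-sketch on $X$.
2. Apply MIN-GEN to the resulting combinations.
3. Keep only the members of $X$ that lie in the groups of the selected combinations.

Finish with one call to MIN-GEN on the remaining list.

Since $\mu(\langle X\rangle)\le\kappa<k$, Lemma 3(1) and Proposition 1(1) show that the combinations generate $\langle X\rangle$, except with probability $2\eta$. Then so do the selected combinations, and hence so do the heads that are kept. At most $k$ groups are selected, so the new list has length at most
$$k\left(\frac{|X|}{2k}+1\right)\le\frac34|X|.$$

Over all levels there are thus $O(\log^2N)$ calls to MIN-GEN. Each has $\tilde O(\kappa)$ input vectors of total size $\tilde O(N)$, and each uses fresh randomness. Lemma 5 and a union bound give bound 1. □

*Proof of Theorem 1.* Steps 1, 3 and 5 of Algorithm 1 cost $\tilde O(N)$, and Lemma 6 covers step 2. Step 4 handles at most $\lambda\kappa$ heads. Lemma 5 bounds its cost in the first setting, and Lemma 1 does so in the third. In the second setting, Lemma 2 gives $\tilde O(N+m\kappa^{\omega-1})$. This is within the bound because $m\le N\le nm$ and $\kappa\le n$.

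Running the algorithm again on the reversed words gives a column basis at the same cost. In the first setting, the total failure probability is $\tilde O(N^{-c-1})$. This is below $N^{-c}$ once $N$ exceeds a constant, and smaller inputs are handled deterministically. □

For sample counts, the randomized bound does not rely on arithmetic with long numbers.

**Corollary 1.** *Suppose the values of $f$ are nonnegative integers with sum $\Lambda$. With probability at least $1-N^{-c}$, a minimal basis over $\mathbb Q$ can be found in time*
$$(N+r\kappa^{\omega-1})\operatorname{polylog}(N\Lambda)$$
*on a machine with $O(\log(N\Lambda))$-bit words.*

*Proof.* Fix a largest nonzero minor of $H$, and one of $\sum_\sigma H_\sigma$. Call a prime *bad* if it divides one of these minors, a nonzero value of $f$, or a denominator in the fixed matrix multiplication scheme. Both matrices have entries at most $\Lambda$, so Hadamard's inequality leaves $O(N\log(N\Lambda))$ bad primes.

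Choose a random prime between $(N\Lambda)^{c'}$ and $2(N\Lambda)^{c'}$. For a large enough constant $c'$, it is bad with probability at most $N^{-c-1}$. Modulo any other prime, $W$, $r$ and $\kappa$ are unchanged. Apply Theorem 1(1) over the prime field, with $c+1$ in place of $c$. A block that is nonsingular modulo a prime is nonsingular over $\mathbb Q$. □

## 5 Comparison with Earlier Bounds

The comparisons here concern asymptotic bounds. We report no experiments.

**Worst case.** Since $\kappa\le r$, bounds 1 and 2 of Theorem 1 never exceed $N+r^\omega$ and $nmr^{\omega-2}$, respectively, apart from logarithmic factors. Bound 1 divides the term $r^\omega$ by $(r/\kappa)^{\omega-1}$. Since $\kappa\le V$, every sample is handled deterministically in $\tilde O(TV^\omega)$ operations. Every sample with one word length is handled in $\tilde O(TV+V^\omega)$.

**A family of small width.** Take $d\times d$ matrices $E_0,\dots,E_{D-1}$ with $E_{D-1}$ invertible. Over distinct symbols $\sigma_i$, $\sigma'_j$ and $\diamond$, put
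$$f(\sigma_i\diamond^t\sigma'_j)=E_t(i,j)\qquad(0\le t<D),$$
and let $f$ vanish elsewhere. The rows $\sigma_i\diamond^u$ and the columns $\diamond^t\sigma'_j$ form a block anti-triangular matrix with $E_{D-1}$ on its anti-diagonal. The other rows are $h_\epsilon$ and multiples of the unit vector at $\epsilon$. Hence $dD\le r\le dD+2$. By (1), those two vectors and the $d$ rows $h_{\sigma_i}$ generate $R$, so $\kappa\le d+2$.

If the matrices $E_t$ are dense, then $N=\Theta(d^2D^2)$, and $r^\omega$ has order $N^{\omega/2}$. Bound 1 is $\tilde O(N)$ as soon as $D\ge d^{\omega-2}$. Here the width is far below both $r$ and $V$.

If the matrices have $O(d)$ nonzero entries in total, then $V=\Theta(d)$ and $r=\Theta(TV)$. Our deterministic bound is $\tilde O(TV^\omega)$. This is smaller than the earlier randomized bound by a factor of $T^{\omega-1}$, up to logarithms.

**Short words.** For bounded $T$, Proposition 1(3) gives $\kappa=\Theta(r)$, and bound 1 offers no gain. This case contains the general rank problem. Indeed, taking $D=1$ and an arbitrary nonzero $E_0$ above gives $r=\operatorname{rank}E_0+2$. So a bound of $\tilde O(N+r\kappa^{\omega'-1})$ with $2\le\omega'<\omega$ would compute the rank of every $d\times d$ matrix in $\tilde O(d^{\omega'})$ operations.

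## 6 Conclusions

The row space of an empirical Hankel matrix has a basis made of $O(\kappa\log(2V))$ trie paths. Selecting whole paths finds a minimal basis in $\tilde O(N+r\kappa^{\omega-1})$ operations. This improves both the bound of Zhao and Penn (2025) and the bound $\tilde O(N+r^\omega)$ for general matrices. For a fixed number of distinct words, even the deterministic algorithm takes nearly linear time in their length.

## References

Raphaël Bailly, François Denis, and Liva Ralaivola. 2009. Grammatical inference as a principal component analysis problem. In *ICML*.

Borja Balle, Ariadna Quattoni, and Xavier Carreras. 2012. Local loss optimization in operator models: A new insight into spectral learning. In *ICML*.

Alin Bostan, Claude-Pierre Jeannerod, and Éric Schost. 2008. Solving structured linear systems with large displacement rank. *Theoretical Computer Science*, 407.

Nadiia Chepurko, Kenneth L. Clarkson, Praneeth Kacham, and David P. Woodruff. 2022. Near-optimal algorithms for linear algebra in the current matrix multiplication time. In *SODA*. arXiv:2107.08090.

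Yeshwanth Cherapanamjeri, Sandeep Silwal, David P. Woodruff, and Samson Zhou. 2023. Optimal algorithms for linear algebra in the current matrix multiplication time. In *SODA*. arXiv:2211.09964.

Ho Yee Cheung, Tsz Chiu Kwok, and Lap Chi Lau. 2013. Fast matrix rank algorithms and applications. *Journal of the ACM*, 60(5). arXiv:1203.6705.

Don Coppersmith. 1994. Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. *Mathematics of Computation*, 62.

Jean-Guillaume Dumas, Clément Pernet, and Ziad Sultan. 2017. Fast computation of the rank profile matrix and the generalized Bruhat decomposition. *Journal of Symbolic Computation*, 83. arXiv:1601.01798.

Rūsiņš Freivalds. 1977. Probabilistic machines can use less running time. In *IFIP Congress*.

Pascal Giorgi, Claude-Pierre Jeannerod, and Gilles Villard. 2003. On the complexity of polynomial matrix computations. In *ISSAC*.

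Daniel Hsu, Sham M. Kakade, and Tong Zhang. 2012. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5).

Claude-Pierre Jeannerod, Vincent Neiger, and Gilles Villard. 2020. Fast computation of approximant bases in canonical form. *Journal of Symbolic Computation*, 98. arXiv:1801.04553.

Thomas Kailath. 1980. *Linear Systems*. Prentice-Hall.

Sara Khichane and Vincent Neiger. 2026. Matrices with displacement structure: A deterministic approach for linear systems and nullspace bases. arXiv:2603.02425.

Stefan Kiefer. 2020. Notes on equivalence and minimization of weighted automata. arXiv:2009.01217.

George Labahn, Vincent Neiger, and Wei Zhou. 2017. Fast, deterministic computation of the Hermite normal form and determinant of a polynomial matrix. *Journal of Complexity*, 42. arXiv:1607.04176.

Ariadna Quattoni, Xavier Carreras, and Matthias Gallé. 2017. A maximum matching algorithm for basis selection in spectral learning. In *AISTATS*. arXiv:1706.02857.

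Daniel D. Sleator and Robert E. Tarjan. 1983. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3).

Arne Storjohann. 2006. Notes on computing minimal approximant bases. In *Challenges in Symbolic Computation Software*, Dagstuhl Seminar Proceedings.

Yibin Zhao and Gerald Penn. 2025. A full numerical rank basis selection algorithm for spectral learning. In *Meeting on the Mathematics of Language*. ACL Anthology 2025.mol-1.10.

Afra Zomorodian and Gunnar Carlsson. 2005. Computing persistent homology. *Discrete & Computational Geometry*, 33(2).
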